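\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}

\begin{document}
\title{Proving solvability of polyhedral d.c.\ optimization problems\\ via active sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of vom Dahl and L\"ohne describes, in terms of domains and recession cones, when the difference of a polyhedral convex function and an arbitrary convex function attains its minimum. Its proof rests on the Minkowski--Weyl decomposition of a polyhedron. We give a shorter proof which uses nothing beyond the definitions. For each set of active constraints of the polyhedral epigraph we pick an arbitrary point, and a single step along a line shows that the best of these points is optimal. The argument involves no vertices, no ranks and no topology, and it applies in every real vector space.
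\end{abstract}

\section{Introduction}

Passing to an epigraph turns the minimization of a difference of convex functions into the minimization of a concave function, see e.g.\ \cite{Tuy87}. Introductions to the two problem classes can be found, for instance, in \cite{HT99} and \cite{Benson95}.

Throughout, $g,h\colon\R^n\to\R\cup\{\infty\}$ are convex and $g$ is {\em polyhedral}, which means that its epigraph is the solution set of finitely many linear inequalities. The function $h$ need not be closed. We study the problem
\begin{equation}\label{DC}\tag{DC}
  \min_{x\in\dom g}\,[g(x)-h(x)]
\end{equation}
together with its concave counterpart
\begin{equation}\label{CM}\tag{ConcMin}
  \min_{(x,r)\in P} f(x,r),\qquad\text{where}\quad f(x,r):=r-h(x),\quad P:=\epi g.
\end{equation}
On $P$ we have $f(x,r)\geq f(x,g(x))=g(x)-h(x)$, so either both problems have an optimal solution or neither has.

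The main result of vom Dahl and L\"ohne \cite[Theorem 1]{DL20} gives three conditions which together are necessary and sufficient for \eqref{DC} to have an optimal solution. The difficulty lies in sufficiency, which includes the fact that a feasible and bounded linear program has an optimal solution. We know of two earlier routes. In \cite{DL20}, the Minkowski--Weyl theorem (see e.g.\ \cite[Section 19]{Rockafellar70}) is invoked to split $P$ into a polytope and a cone, and $f$ is minimized over the vertices of the polytope. Alternatively, one can quote the classical theorem that a real-valued concave function attains its infimum over a non-empty polyhedron if it is bounded below on each half-line in it, see \cite[Corollary 32.3.3]{Rockafellar70} and also \cite{HH61}. That theorem contains the whole difficulty, and in \cite{Rockafellar70} it is in turn derived from the representation of convex sets by extreme points and directions.

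The proof below needs no representation theorem. It quotes no result at all and is still shorter than the proof in \cite{DL20}. Several of its ingredients are known. The use of \eqref{CM} and the half-line argument for necessity are taken from \cite{DL20}, and monotonicity with respect to a cone is the assumption under which concave programs are solved in \cite{CLW18}. Moving along a line until another constraint becomes active, and choosing a point with as many active constraints as possible, are standard in linear programming, see e.g.\ \cite[Theorem 4.2.3]{MG07} and \cite[Lemma 4.4]{FW14}. There the direction is taken from the kernel of the active constraints and the process ends at a vertex. This requires a feasible set without lines, a choice of sign for the direction, and a rank argument. Arbitrary points of the minimal faces are a familiar substitute for vertices, see e.g.\ \cite[Chapter 8]{Schrijver86}.

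Our simplification, which we have not seen elsewhere, is to fix in advance an arbitrary point for {\em every} active set and to let these points supply the directions. If some point is better than all of them, we subtract from it the fixed point with the same active set. The difference automatically preserves the active constraints and decreases the objective function. Thus no direction has to be constructed, no vertex has to be reached, and lines in $P$ need no separate treatment.

Section 2 contains the proof, followed by its extension to arbitrary vector spaces. Section 3 is a brief summary.

Our notation agrees with \cite{DL20}. We write $\dom g:=\{x\mid g(x)<\infty\}$ and $\epi g:=\{(x,r)\in\R^n\times\R\mid r\geq g(x)\}$. For a convex set $C$, the {\em recession cone} is $0^+C:=\{c\mid C+\{c\}\subseteq C\}$. The $i$-th row of a matrix $A$ is $A_i$. As in \cite{DL20}, an {\em optimal solution} is understood to have a finite objective value.

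\section{Existence of optimal solutions}

We first prove the theorem in its original form and then observe that the dimension plays no role.

\subsection{The case of a polyhedral function $g$}

\begin{theorem}[{\cite[Theorem 1]{DL20}}]\label{main}
Let $g$ be polyhedral. For \eqref{DC} to have an optimal solution it is necessary and sufficient that
\begin{enumerate}[(i)]
\item $\dom g\neq\emptyset$,
\item $\dom g\subseteq\dom h$, and
\item $0^+\epi g\subseteq 0^+(\epi h\cap(\dom g\times\R))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (i) and (ii) say that \eqref{DC} is feasible and that its objective is never $-\infty$. They are necessary, and we assume them from now on. Then $f$ is real-valued and concave on $P\neq\emptyset$. If $(d,s)\in0^+P$ and $x\in\dom g$, then $x+d\in\dom g$. So (iii) says precisely that $h(x+d)\leq h(x)+s$ for all such $(d,s)$ and $x$, that is,
\begin{equation}\label{M}\tag{M}
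  f(z+c)\geq f(z)\qquad\text{for all } z\in P,\ c\in0^+P.
\end{equation}
For $t\geq1$ and $z,\,z+tc\in P$, concavity at $z+c=(1-\frac1t)z+\frac1t(z+tc)$ gives
\begin{equation}\label{ray}
  f(z+tc)\leq f(z)+t\,[f(z+c)-f(z)].
\end{equation}
If \eqref{M} fails, then \eqref{ray} with $t=1,2,\dots$ shows that $f$ is unbounded below on $P$.

Now let \eqref{M} hold. Write $P=\{z\mid Az\leq b\}$ and call $I(z):=\{i\mid A_iz=b_i\}$ the {\em active set} of $z\in P$. For each of the finitely many active sets that occur, pick one point of $P$ which has it. We claim that the best picked point solves \eqref{CM}.

If not, then among the points of $P$ that are strictly better than all picked points, choose $w$ with $I(w)$ maximal. Let $z$ be the picked point with $I(z)=I(w)$, and put $c:=w-z$. Since $f(z+c)<f(z)$, \eqref{M} gives $c\notin0^+P$, so $Ac$ has a positive component. Put
\[
  t:=\min\left\{\frac{b_j-A_jz}{A_jc}\ \middle|\ A_jc>0\right\},\qquad w':=z+tc .
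\]
Then $t\geq1$ because $z+c\in P$. By the choice of $t$ we have $w'\in P$, and \eqref{ray} yields $f(w')\leq f(w)$. Every $i\in I(w)=I(z)$ satisfies $A_ic=0$ and so belongs to $I(w')$. An index $j$ attaining the minimum belongs to $I(w')$ as well, but not to $I(w)$, as $A_jc>0$. This contradicts the choice of $w$.
\end{proof}

The following example illustrates the claim made in the proof for an epigraph without vertices.

\begin{example}
On $\R^2$ let $g(x)=2|x_1|$ and $h(x)=|x_1-1|$. Conditions (i), (ii) and (iii) hold. The set $P$ is given by $2x_1-r\leq0$ and $-2x_1-r\leq0$. For the active sets $\emptyset$, $\{1\}$, $\{2\}$, $\{1,2\}$ we may pick the points
\[
  (x_1,x_2,r)=(0,0,1),\quad(1,3,2),\quad(-1,0,2),\quad(0,7,0).
\]
The values of $f$ are $0$, $2$, $0$, $-1$. Hence $x=(0,7)$ solves \eqref{DC}.
\end{example}

\begin{remark}
There is a simple reason why the points can be picked arbitrarily. The minimizers of a concave function over a convex set form a union of faces, see \cite[Section 32]{Rockafellar70}. If a minimizer exists, every point with the same active set is therefore a minimizer too. The proof does not use this fact; it obtains the existence of a minimizer from the picked points themselves.
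\end{remark}

\begin{remark}
The further existence criteria of \cite{DL20}, for closed $h$, for polyhedral $h$, and for two polyhedral components, are deduced there from Theorem \ref{main}. These deductions apply unchanged.
\end{remark}

\subsection{The case of a generalized polyhedral function $g$}

In infinite dimensions it is customary to allow an affine subspace in addition to the finitely many inequalities. The resulting {\em generalized polyhedral} functions are studied on locally convex spaces, see e.g.\ \cite{LY17} for convex problems and \cite{HHY24} for d.c.\ problems. The recession criterion for convex problems in \cite[Theorem 3.3]{LY17} is proved by means of an infinite-dimensional Minkowski--Weyl theorem. The argument above needs neither such a theorem nor a topology.

\begin{corollary}\label{gen}
Let $X$ be a real vector space and let $g,h\colon X\to\R\cup\{\infty\}$ be convex. Suppose that
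\[
  \epi g=\{z\in L\mid A_iz\leq b_i,\ i=1,\dots,m\}
\]
for an affine subspace $L$ of $X\times\R$, linear functionals $A_i$ on $X\times\R$ and real numbers $b_i$. Then \eqref{DC} has an optimal solution exactly when (i), (ii) and (iii) hold.
\end{corollary}

\begin{proof}
Repeat the proof of Theorem \ref{main} with this description of $P$. Since $z,w\in L$, the subspace $L$ is invariant under translation by multiples of $c=w-z$. Hence $c\notin0^+P$ again forces $A_jc>0$ for some $j$, and $w'$ lies in $L$. No other step is affected.
\end{proof}

\section{Summary}

We proved the existence theorem of vom Dahl and L\"ohne in full generality and directly from the definitions (Theorem \ref{main}). Both implications come from the concavity inequality \eqref{ray}. The decomposition of the epigraph and the minimization over vertices are replaced by a comparison of two points with the same active set. The same proof covers generalized polyhedral functions on arbitrary real vector spaces (Corollary \ref{gen}).

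\end{document}
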